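# Unrestricted Power Control for Remote Estimation over Finite-State Markov Fading Channels: Existence up to the Stability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint design of a transmission power controller and a remote estimator is studied under a long-run average cost. The source is a linear system with spectral radius at least one, driven by i.i.d. zero-mean noise with positive definite covariance. The channel gain is a finite irreducible Markov chain known at both ends. The power ranges over a compact set, and the success probability is nondecreasing, right-continuous and zero at zero power. Ren, Wu, Johansson, Shi and Shi asked whether this problem has a solution, and obtained one within a class of saturated, piecewise Lipschitz power rules. We answer the question with no restriction on the strategies. If a spectral stability condition fails, every design has infinite cost. If it holds, a deterministic stationary policy is optimal almost surely, and its expected total cost is within a constant of the optimum on every finite horizon. We then consider dimension at least two, links that remain lossy at full power, and noise satisfying a density bound. Under an explicit inequality, with no symmetry required of the system matrix, the value function is strongly convex. If the noise is also centrally symmetric, the linear predictor and a symmetric monotone power rule are jointly optimal.

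## 1 Introduction

A sensor that reports over a fading link can save energy by lowering its power when it has little to say. The loss of a packet then carries information about the state, so the best estimator depends on the power rule and the best power rule depends on the estimator. For an unstable vector source and an infinite horizon, even the existence of a jointly optimal pair is not evident. The cost is unbounded, and the natural state and action variables are a probability measure and a function.

### 1.1 Related Work

The model considered here is due to Ren et al. [1], whose statements we cite in the first arXiv version. Their Theorem 1 gives an optimal deterministic stationary policy for a belief-state Markov decision process (MDP) with restricted actions. Each power rule must equal the maximal power outside a prescribed ball, and must be uniformly Lipschitz on the cells of a prescribed finite partition. Their belief recursion uses Gaussian noise and an invertible system matrix, and stability is assumed at the worst channel gain. They show that symmetric monotone power rules and the linear predictor are optimal for scalar systems. The journal version also covers orthogonal matrices, and general matrices are left open.

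Most other global optimality results rest on majorization. These include [2, 3] for finite horizons, [4, 5] for infinite horizons, and [6] for a partially observed channel. For autoregressive sources they concern scalar or isotropic dynamics with symmetric unimodal noise. Soleymani et al. [7, 8] report the optimality of symmetric scheduling for vector Gauss–Markov sources, with binary decisions and a finite horizon. We do not use those results. Molin and Hirche [9] showed that, for symmetric bimodal noise, the linear predictor can be beaten by adding a bias.

Several ingredients of our proofs come from earlier work. Describing a receiver by what it will do until the next report is an idea found in Hajek, Mitzel and Yang [10], in [9], and in Park and Martins [11]. The last of these proves the existence of jointly optimal solutions to a finite-horizon problem with a perfect link. Our limiting argument follows the vanishing discount method of [13, 14]. The spectral condition below was obtained by Liu et al. [12] for mean-square stability when the losses are independent of the source.

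### 1.2 Contributions

Under Assumptions 1–3, Theorem 1 improves the existence theorem of [1] in four ways.

1. It solves the original joint problem, over all measurable, history-dependent and randomized strategies.
2. Its stability condition is necessary as well as sufficient. In particular, signalling through the power does not enlarge the stability region.
3. The noise need not be Gaussian, symmetric or absolutely continuous. The system matrix may be singular and the gain chain periodic.
4. Optimality holds almost surely, and up to an additive constant on every finite horizon.

We add one hypothesis, right-continuity of the success probability. Remark 1 shows that it cannot be dropped.

Theorem 2 describes an optimal pair under the same assumptions. Its estimator is the linear predictor plus an offset that depends only on the gains from the last reception onward. Theorem 3 needs the further Assumption 4 and an explicit inequality. It shows that the offsets are then unique, and that they vanish for centrally symmetric noise, unimodal or not. For on–off links the inequality holds at small power prices, and at any fixed price close enough to the stability limit (Corollary 1). This is a partial answer to the structural question of [1]. We make no claim that the offsets vanish outside this regime.

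### 1.3 Paper Organization

Sections 2 and 3 give the model and the problem. Section 4 proves the existence theorem, Section 5 proves the structural results, and Section 6 concludes. The appendices contain background facts and the proof of an elementary lemma.

### Notation

The spectral radius is $r(\cdot)$, the volume of the unit ball in $\mathbb R^n$ is $\omega_n$, and $a\wedge b=\min(a,b)$. We set $0\cdot\infty=0$ and write l.s.c. for lower semicontinuous. The letter $C$ denotes finite constants that depend only on the model, and not on the initial condition or the strategies.

## 2 System Model

### 2.1 State Process

The state obeys $x_{k+1}=Ax_k+w_k$ in $\mathbb R^n$ for $k\ge1$. The law $\theta$ of $x_1$ belongs to the set $\Theta$ of probability measures with finite second moment, which carries the weak topology.

**Assumption 1.** $r(A)\ge1$, and the $w_k$ are i.i.d. with law $\mu$, mean zero and covariance $W\succ0$.

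Let $z_j=\sum_{i=1}^jA^{j-i}w_i$ and let $\Sigma_j$ be its covariance, with $z_0=0$. Then
$$\operatorname{Tr}\Sigma_j\ge\lambda_{\min}(W)\sum_{i=0}^{j-1}r(A)^{2i}\longrightarrow\infty. \tag{1}$$

### 2.2 Wireless Communication Model

The gain $h_k$ is known to the sensor and the estimator before the $k$th transmission.

**Assumption 2.** $(h_k)$ is an irreducible Markov chain on a finite set, with transition probabilities $\pi(h'|h)$.

At power $u_k$, the packet containing $x_k$ arrives with probability $q(u_k,h_k)$. Precisely, the reception indicator is $\gamma_k=\mathbf 1\{\zeta_k<q(u_k,h_k)\}$, where the $\zeta_k$ are i.i.d. uniform on $[0,1)$. The variable $x_1$ and the sequences $(w_k)$, $(h_k)$, $(\zeta_k)$ are mutually independent. Receptions are acknowledged.

### 2.3 Transmission Power Controller

The sensor chooses $u_k=f_k(x_{1:k},h_{1:k},\gamma_{1:k-1})$ in a compact set $\mathcal U\subset[0,\infty)$ that contains $0$. Let $\bar u=\max\mathcal U$.

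**Assumption 3.** For each $h$, the function $q(\cdot,h)$ is nondecreasing and right-continuous on $\mathcal U$, and $q(0,h)=0$.

Define
$$p(h)=1-q(\bar u,h),\qquad M(h,h')=\pi(h'|h)\,p(h'),\qquad P_j=\prod_{i=1}^jp(h_i),\quad P_0=1.$$
We write $\mathbb E_h$ for expectation when the chain starts from $h_0=h$. Thus $\mathbb E_hP_j=(M^j\mathbf 1)(h)$.

### 2.4 Remote Estimator

The estimate is $\tilde x_k=g_k(h_{1:k},\gamma_{1:k},\gamma_1x_1,\dots,\gamma_kx_k)$. A *pair* is any choice of Borel maps $(f_k,g_k)_{k\ge1}$. These may also depend on an independent random seed, private or shared. Let $\mathcal F_k$ be generated by the seed and $(x_{1:k},h_{1:k},\gamma_{1:k-1})$.

## 3 Problem Definition

Fix a price $\alpha>0$ and put $\ell_k=\|x_k-\tilde x_k\|^2+\alpha u_k$. The following is problem (9) of [1].

**Problem 1.** Given $x_1\sim\theta$ and $h_1=h$, minimize over all pairs
$$\mathbb E\Big[\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\|x_k-\tilde x_k\|^2\Big]+\alpha\,\mathbb E\Big[\limsup_{T\to\infty}\frac1T\sum_{k=1}^Tu_k\Big].$$

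### 3.1 Belief-State Markov Decision Process

Let $\tau$ be the last reception time before $k$. The innovation is $e_k=x_k-A^{k-\tau}x_\tau$, or $e_k=x_k$ if there has been no reception. The belief $\theta_k$ is the law of $e_k$ given the estimator's information just before the $k$th transmission.

An *action* is any Borel map $a:\mathbb R^n\to\mathcal U$. In state $(\theta,h)$ it succeeds with probability $\bar q=\int q(a(e),h)\,\theta(de)$ and costs
$$\mathcal C(\theta,h,a)=\alpha\int a\,d\theta+\min_{\hat e\in\mathbb R^n}\int\big(1-q(a(e),h)\big)\|e-\hat e\|^2\,\theta(de).$$
After a success the next belief is $\mu$. After a failure it is the law $\theta'$ of $Ae+w$. Here $w\sim\mu$ is independent of $e$, and $e$ has law proportional to $(1-q(a(e),h))\,\theta(de)$.

A *deterministic stationary policy* is a Borel map $d(\theta,h,e)\in\mathcal U$. It defines the pair in which $u_k=d(\theta_k,h_k,e_k)$ and $\tilde x_k$ is the conditional mean.

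### 3.2 Plan-State Markov Decision Process

Our proofs use a different state variable, which lives in a compact space. It lists the errors that the estimator would make if no more packets arrived and no more noise entered.

Let $\overline{\mathbb R}{}^n=\mathbb R^n\cup\{\infty\}$ be the one-point compactification, with $\infty+x=\infty$ and $\|\infty\|=\infty$. A *word from $h$* is a finite sequence $s$ of gains that follows $h$ with positive probability. Its length is $|s|$, and the empty word is $\varnothing$.

**Definition 1.** A *plan* at $h$ is a map $y$ from the words from $h$ into $\overline{\mathbb R}{}^n$. The set of these plans, with the product topology, is $Y_h$.

The space $\mathcal Y=\{(y,h):y\in Y_h\}$ is compact and metrizable. Define
$$(\sigma_{h'}y)(s)=y(h's),\qquad (Jx)(s)=A^{|s|}x.$$
Then $\sigma_{h'}Jx=JAx$, and the maps $\sigma_{h'}$ and $(y,x)\mapsto y-Jx$ are continuous. For Borel $V:\mathcal Y\to[0,\infty]$ let
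$$\mathcal PV(y,h)=\sum_{h'}\pi(h'|h)\int V(\sigma_{h'}y-Jw,h')\,\mu(dw).$$
This function does not depend on $y(\varnothing)$. The operator $\mathcal P$ preserves bounded continuity and, by Fatou's lemma, lower semicontinuity.

**Lemma 1.** For every pair there are plans $y_k,y_k'\in Y_{h_k}$, measurable with respect to $\mathcal F_k$ and $\mathcal F_k\vee\sigma(\gamma_k)$ respectively, such that $y_k'=y_k$ when $\gamma_k=0$ and
$$\ell_k\ge\alpha u_k+(1-\gamma_k)\|y_k(\varnothing)\|^2,\qquad y_{k+1}=\sigma_{h_{k+1}}y_k'-Jw_k.$$

*Proof.* Extend the estimator's actual record by failures at times $k,\dots,k+|s|$, with gains $s$ after time $k$. Let $y_k(s)$ be the output of $g_{k+|s|}$ on this record, minus $A^{|s|}x_k$. Define $y_k'(s)$ in the same way, but with the actual outcome at time $k$. The claims follow from $A^{|s|}x_{k+1}=A^{|s|+1}x_k+A^{|s|}w_k$. ∎

The choice of power in one step is summarized by
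$$\varphi_h(t)=\min_{u\in\mathcal U}\{\alpha u+(1-q(u,h))t\},\qquad -\infty<t\le\infty,$$
$$\Phi_h(b,z)=\min_{u\in\mathcal U}\{\alpha u+q(u,h)b+(1-q(u,h))z\}=b+\varphi_h(z-b).$$

**Lemma 2.** The minimum in $\varphi_h(t)$ is attained at a point $\hat u_h(t)$ that is nondecreasing in $t$. The function $\varphi_h$ is concave, nondecreasing and 1-Lipschitz on $\mathbb R$, and continuous at $\infty$. It equals $t$ for $t\le0$, and
$$p(h)t\le\varphi_h(t)\le t\wedge(\alpha\bar u+p(h)t)\qquad(t\ge0).$$
The function $\Phi_h$ is continuous on $[0,\infty)\times[0,\infty]$ and nondecreasing in each argument.

The proof is in Appendix B.

## 4 Optimal Stationary Policy: Existence and the Stability Limit

The stability condition is
$$r(A)^2\,r(M)<1. \tag{2}$$

**Theorem 1.** Let Assumptions 1–3 hold. If (2) fails, then $T^{-1}\sum_{k\le T}\ell_k\to\infty$ almost surely under every pair. If (2) holds, there are a constant $\rho^*<\infty$, a deterministic stationary policy $d$, and an l.s.c. function $Q$ with $0\le Q(\theta,h)\le C(1+\int\|e\|^2d\theta)$, such that the following hold for every initial $(\theta,h)$.

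(i) Every pair satisfies $\liminf_TT^{-1}\sum_{k\le T}\ell_k\ge\rho^*$ almost surely. Under $d$, the time averages of the squared error and of the power both converge almost surely, and $T^{-1}\sum_{k\le T}\ell_k\to\rho^*$. Hence $d$ solves Problem 1, whose value is $\rho^*$.

(ii) The equation
$$Q(\theta,h)+\rho^*=\min_a\Big\{\mathcal C(\theta,h,a)+\sum_{h'}\pi(h'|h)\big[\bar q\,Q(\mu,h')+(1-\bar q)\,Q(\theta',h')\big]\Big\} \tag{3}$$
holds with the minimum over all Borel actions, and $d(\theta,h,\cdot)$ attains it.

(iii) For every $T$, every pair satisfies $\mathbb E\sum_{k\le T}\ell_k\ge T\rho^*-C$, while $d$ satisfies $\mathbb E\sum_{k\le T}\ell_k\le T\rho^*+Q(\theta,h)$.

By (iii), $d$ is also optimal for the expected average cost used in [1, Theorem 1]. Assumption 4 of [1] reads $r(A)^2\max_hp(h)<1$, and it implies (2). Unlike that assumption, (2) allows gains at which no packet gets through.

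The proof starts from discounted problems with truncated cost, which give almost sure lower bounds. Their limit solves an optimality equation for plans. That equation yields both (2) and (3).

### 4.1 Pathwise Lower Bound

For integers $i\ge2$ let $\beta_i=1-1/i$.

**Lemma 3.** There are $\rho_i\ge0$ and a continuous $V_i:\mathcal Y\to[0,\infty)$ with $\min V_i=0$ such that
$$V_i(y,h)+\rho_i=\Phi_h\big(b_i(h),Z_i(y,h)\big), \tag{4}$$
where
$$b_i(h)=\beta_i\min_y\mathcal PV_i(y,h),\qquad Z_i(y,h)=\big(\|y(\varnothing)\|^2\wedge i\big)+\beta_i\mathcal PV_i(y,h).$$
Moreover:

(a) every pair satisfies $\liminf_TT^{-1}\sum_{k\le T}\ell_k\ge\rho_i$ almost surely;

(b) $\min_yV_i(y,h)=b_i(h)-\rho_i$, and $b_i(h)\le C\rho_i$.

*Proof.* Consider the map
$$G\mapsto\Phi_h\Big(\beta_i\min_y\mathcal PG(y,h),\ \big(\|y(\varnothing)\|^2\wedge i\big)+\beta_i\mathcal PG(y,h)\Big)$$
on nonnegative continuous functions on $\mathcal Y$. It is monotone, and adding a constant $c$ to $G$ adds $\beta_ic$ to the image. It is therefore a contraction. For its fixed point $G$, set $V_i=G-\min G$ and $\rho_i=(1-\beta_i)\min G$. This gives (4).

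(a) Let $\ell_k^i=\alpha u_k+(1-\gamma_k)(\|y_k(\varnothing)\|^2\wedge i)\le\ell_k$. Given $\mathcal F_k$ and $\gamma_k$, the mean of $V_i(y_{k+1},h_{k+1})$ is $\mathcal PV_i(y_k',h_k)$, by Lemma 1. This equals $\mathcal PV_i(y_k,h_k)$ after a failure and is at least $b_i(h_k)$ after a success. Since $V_i\ge0$, (4) gives
$$\mathbb E\big[\ell_k^i+V_i(y_{k+1},h_{k+1})-V_i(y_k,h_k)\mid\mathcal F_k\big]\ge\rho_i. \tag{5}$$
The variables inside the expectation are uniformly bounded and $\mathcal F_{k+1}$-measurable. The martingale strong law (Appendix A) and telescoping prove (a).

(b) We have $Z_i(y,h)\ge b_i(h)$, with equality when $y$ minimizes $\mathcal PV_i(\cdot,h)$ and $y(\varnothing)=0$. Since $\Phi_h(b,b)=b$, the first claim follows. Consequently $\min_hb_i(h)=\rho_i$, and
$$b_i(h)\ge\tfrac12\,\pi(h'|h)\,\big(b_i(h')-\rho_i\big)\qquad\text{for all }h,h'.$$
By irreducibility, every gain is reached from a minimizer of $b_i$ along a path of positive probability without repetitions. Applying the inequality along that path gives $b_i\le C\rho_i$. ∎

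Define $\rho^*=\liminf_i\rho_i\in[0,\infty]$. By (a), every pair satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{k\le T}\ell_k\ge\rho^*\quad\text{almost surely.} \tag{6}$$

### 4.2 Length of a Cycle

Start from any $\mathcal F_1$-measurable plan $y_1$ and let $y_{k+1}=\sigma_{h_{k+1}}y_k-Jw_k$ for all $k$. Use any adapted powers, and let $N$ be the first reception time. The plans of Lemma 1 obey this recursion up to time $N$.

**Lemma 4.** For every $K>0$ there is $C_K<\infty$, independent of $y_1$, the powers and $T$, such that
$$K\,\mathbb E[N\wedge T]\le\mathbb E\sum_{k<N\wedge T}\|y_k(\varnothing)\|^2+C_K.$$

*Proof.* By (1), choose $m$ with $\operatorname{Tr}\Sigma_m>K$. The functions $c\mapsto\mathbb E(\|c-z_m\|^2\wedge i)$ are continuous on the compact space $\overline{\mathbb R}{}^n$ and increase to $\|c\|^2+\operatorname{Tr}\Sigma_m$. Hence for some $i$ they exceed $K$ everywhere.

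Put $\xi_k=\|y_k(\varnothing)\|^2\wedge i$. The vector $y_{k+m}(\varnothing)$ equals $y_k(h_{k+1},\dots,h_{k+m})$ minus a copy of $z_m$ that is independent of $\mathcal F_k$ and of the gains. Thus
$$\mathbb E[\xi_{k+m}\mid\mathcal F_k]\ge K. \tag{7}$$
Since $\{k\le N\wedge T\}\in\mathcal F_k$,
$$K\,\mathbb E[N\wedge T]\le\mathbb E\sum_{k\le N\wedge T}\xi_{k+m}\le\mathbb E\sum_{k<N\wedge T}\xi_k+(m+1)i.\qquad∎$$

### 4.3 Optimality Equation for Plans

**Lemma 5.** Suppose $\rho^*<\infty$. There is an l.s.c. function $V:\mathcal Y\to[0,\infty]$ such that $b(h)=\min_y\mathcal PV(y,h)$ is finite and
$$V(y,h)+\rho^*=b(h)+\varphi_h(v(y,h)),\qquad v(y,h):=\|y(\varnothing)\|^2+\mathcal PV(y,h)-b(h). \tag{8}$$
If $V(y,h)<\infty$, the rule $u_k=\hat u_{h_k}(v(y_k,h_k))$ started from $(y,h)$ has $\mathbb EN<\infty$.

*Proof.* By Lemma 3(b), we may pass to a subsequence along which $\rho_i\to\rho^*$ and $b_i$ converges. For now, let $b$ denote this limit. Define
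$$V(y,h)=\inf\big\{\liminf_iV_i(y^{(i)},h):y^{(i)}\to y\big\}.$$
This function is l.s.c. and nonnegative, and $V\ge b-\rho^*$ by Lemma 3(b). Fatou's lemma gives
$$\liminf_i\mathcal PV_i(y^{(i)},h)\ge\mathcal PV(y,h)\quad\text{whenever }y^{(i)}\to y. \tag{9}$$
Applied to a convergent subsequence of minimizers of $\mathcal PV_i(\cdot,h)$, this shows $\min_y\mathcal PV(y,h)\le b(h)$. Define $v$ as in (8), and put $\tilde V=b+\varphi_h(v)-\rho^*$. By (4), (9) and Lemma 2, $V\ge\tilde V$.

To prove the reverse inequality, fix $(y,h)$ with $\tilde V(y,h)<\infty$. Run the stated rule from $(y,h)$, with stage cost $\ell_k=\alpha u_k+(1-\gamma_k)\|y_k(\varnothing)\|^2$. Then
$$\tilde V(y_k,h_k)=\mathbb E\big[\ell_k-\rho^*+\gamma_kb(h_k)+(1-\gamma_k)V(y_{k+1},h_{k+1})\mid\mathcal F_k\big].$$
Iterate this, using $V\ge\tilde V$ at intermediate steps and $V\ge0$ at the last step:
$$\tilde V(y,h)\ge\mathbb E\Big[\sum_{k\le N\wedge T}(\ell_k-\rho^*)+b(h_N)\mathbf 1\{N\le T\}\Big].$$
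Lemma 4 with $K=\rho^*+1$ now bounds $\mathbb E[N\wedge T]$ uniformly in $T$. So $N$ and $\sum_{k\le N}\ell_k$ are integrable, and
$$\tilde V(y,h)\ge\mathbb E\Big[\sum_{k\le N}(\ell_k-\rho^*)+b(h_N)\Big]. \tag{10}$$
The same powers are feasible in (4), and $V_i$ is bounded. Hence
$$V_i(y,h)\le\mathbb E\Big[\sum_{k\le N}\beta_i^{k-1}(\ell_k-\rho_i)+\beta_i^{N-1}b_i(h_N)\Big].$$
By dominated convergence, this bound tends to the right side of (10). Therefore $V(y,h)\le\liminf_iV_i(y,h)\le\tilde V(y,h)$, and $V=\tilde V$ everywhere.

Finally, suppose $\mathcal PV(y,h)<b(h)$ for some $y$. We may take $y(\varnothing)=0$. Then $v(y,h)<0$, so $V(y,h)<b(h)-\rho^*$, a contradiction. Thus $b(h)=\min_y\mathcal PV(y,h)$. ∎

In particular $v(y,h)\ge\|y(\varnothing)\|^2$, and $v(\cdot,h)$ attains the minimum value $0$.

### 4.4 Stability Condition

For $y\in Y_h$ and a chain started from $h_0=h$, write
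$$y^j=\sigma_{h_j}\cdots\sigma_{h_1}y,\qquad \hat y_j=y^j-Jz_j,\qquad \|y\|_h^2=\sum_{j\ge0}\mathbb E_h\big[P_j\|y^j(\varnothing)\|^2\big].$$
Then $\hat y_j=\sigma_{h_j}\hat y_{j-1}-Jw_j$. Under (2), Gelfand's formula shows that
$$X_h=\sum_{j\ge0}(M^j\mathbf 1)(h)\,(A^j)^\top A^j$$
converges, and $\|Jx\|_h^2=x^\top X_hx$.

**Lemma 6.** $\rho^*<\infty$ if and only if (2) holds. In that case
$$\|y\|_h^2-C\le v(y,h)\le\|y\|_h^2+C,\qquad V(y,h)\le\|y\|_h^2+C. \tag{11}$$

*Proof.* Assume (2). Use full power, with $\tilde x_k=x_k$ after a success, $\tilde x_k=A\tilde x_{k-1}$ after a failure, and $\tilde x_0=0$. The losses are then independent of the source, and $j$ given consecutive packets are all lost with probability at most $\|M^{j-1}\|_\infty$. Hence
$$\mathbb E\|x_k-\tilde x_k\|^2\le\big(\operatorname{Tr}W+\mathbb E\|x_1\|^2\big)\sum_{j\ge0}\|M^j\|_\infty\|A^j\|^2<\infty.$$
By (6) and Fatou's lemma, $\rho^*<\infty$.

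Conversely, assume $\rho^*<\infty$. Put $\kappa(h)=\mathbb E_hb(h_1)-b(h)-\rho^*$. Applying $\mathcal P$ to (8) gives
$$v(y,h)=\|y(\varnothing)\|^2+\kappa(h)+\mathbb E_h\,\varphi_{h_1}\big(v(\hat y_1,h_1)\big). \tag{12}$$
Iterate, using $v\ge0$ and $\varphi_h(t)\ge p(h)t$. Since $z_j$ is centered and independent of the gains,
$$v(y,h)\ge\sum_{j=0}^T\mathbb E_h\Big[P_j\big(\|y^j(\varnothing)\|^2+\operatorname{Tr}\Sigma_j-\max|\kappa|\big)\Big]\qquad\text{for all }T.$$
By (1), $\operatorname{Tr}\Sigma_j-\max|\kappa|\ge\frac12\operatorname{Tr}\Sigma_j$ for all large $j$. This proves the lower bound in (11). Taking $v(y,h)=0$, it also gives
$$\sum_j(M^j\mathbf 1)(h)\operatorname{Tr}\Sigma_j<\infty\qquad\text{for every }h. \tag{13}$$
Now $\sum_h(M^j\mathbf 1)(h)\ge r(M)^j$, so (1) and (13) imply (2).

For the upper bound, take $u=\bar u$ in (4). Along the subsequence of Lemma 5,
$$Z_i(y,h)\le\|y(\varnothing)\|^2+C+\mathbb E_h\big[p(h_1)Z_i(\hat y_1,h_1)\big].$$
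The function $Z_i$ is bounded and $r(M)<1$. Iteration and (13) therefore give $Z_i(y,h)\le\|y\|_h^2+C$. By (9), the same bound holds for $v$. Finally $V\le b+v$, by (8) and Lemma 2. ∎

Together with (6), this proves the first assertion of Theorem 1 and the lower bound in (i). From now on (2) is assumed.

### 4.5 Optimality Equation for Beliefs

Define
$$Q(\theta,h)=\min_{c\in Y_h}\int V(c-Je,h)\,\theta(de).$$
By Appendix A, $Q$ is l.s.c. and there is a Borel minimizer $c^*(\theta,h)$. The choice $c=0$ and (11) give the growth bound on $Q$. Set
$$d(\theta,h,e)=\hat u_h\big(v(c^*(\theta,h)-Je,h)\big).$$
The entry $c(\varnothing)$ and the branches $\sigma_{h'}c$ of a plan can be chosen independently of each other. Hence
$$b(h)=\sum_{h'}\pi(h'|h)\,Q(\mu,h'). \tag{14}$$
Fix $(\theta,h)$. For an action $a$ and a plan $c$, write $q_e=q(a(e),h)$ and
$$\Lambda(a,c)=\int\Big[\alpha a(e)+q_e\,b(h)+(1-q_e)\big(\|c(\varnothing)-e\|^2+\mathcal PV(c-Je,h)\big)\Big]\theta(de).$$
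We minimize $\Lambda$ in both orders.

For fixed $c$, (8) gives $\min_a\Lambda(a,c)=\rho^*+\int V(c-Je,h)\,\theta(de)$. So the joint minimum is $\rho^*+Q(\theta,h)$, and it is attained at $a=d(\theta,h,\cdot)$, $c=c^*(\theta,h)$.

For fixed $a$, use $\sigma_{h'}(c-Je)-Jw=\sigma_{h'}c-J(Ae+w)$ and minimize separately over $c(\varnothing)$ and each branch. With (14), this shows that $\min_c\Lambda(a,c)$ is the expression in braces in (3). Part (ii) follows.

### 4.6 Almost Sure and Finite-Horizon Optimality

Under $d$, the conditional mean of $\ell_k+Q(\theta_{k+1},h_{k+1})$, given the estimator's information before the $k$th transmission, is $Q(\theta_k,h_k)+\rho^*$. Since $Q\ge0$, summation gives
$$\mathbb E\sum_{k\le T}\ell_k\le T\rho^*+Q(\theta,h),\qquad \mathbb E\sum_{k\le N\wedge T}\ell_k\le\rho^*\,\mathbb E[N\wedge T]+Q(\theta,h). \tag{15}$$
By Lemmas 1 and 4, the second inequality shows that the cycle ending at the first reception has finite expected length and cost.

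After a reception at gain $h$, the system restarts from $(\mu,h')$ with $h'\sim\pi(\cdot|h)$. The gains at receptions thus form a finite Markov chain, whose visit frequencies converge almost surely. The cycles following receptions at a given gain are i.i.d., with finite expected length and cost. By the strong law of large numbers, the time averages of the squared error and of the power converge almost surely.

The limit of $T^{-1}\sum_{k\le T}\ell_k$ is at least $\rho^*$ by (6). Its mean is at most $\rho^*$ by (15) and Fatou's lemma. It therefore equals $\rho^*$ almost surely, which proves (i).

It remains to prove the lower bound in (iii). Take a pair with $\mathbb E\sum_{k\le T}\ell_k<\infty$ and fix $t\le T$. Change the estimator after time $t$ so that it outputs $A^{k-t}\tilde x_t$. This leaves $\ell_1,\dots,\ell_t$ unchanged and makes $y_t'=J(\tilde x_t-x_t)$. As in (5), equation (8) gives
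$$\mathbb EV(y_k,h_k)+\rho^*\le\mathbb E\ell_k+\mathbb EV(y_{k+1},h_{k+1}).$$
Chaining these inequalities and using (11),
$$t\rho^*\le\sum_{k\le t}\mathbb E\ell_k+\mathbb E\,\mathcal PV(y_t',h_t)\le\sum_{k\le t}\mathbb E\ell_k+C_0(1+\mathbb E\ell_t),$$
where $C_0$ depends only on the model. With $\Delta_t=\sum_{k\le t}\mathbb E\ell_k-t\rho^*$, this reads
$$(1+C_0)\Delta_t\ge C_0\Delta_{t-1}-C_0(1+\rho^*).$$
Since $\Delta_0=0$, induction gives $\Delta_t\ge-C_0(1+\rho^*)$. This completes the proof of Theorem 1. ∎

**Remark 1.** Right-continuity cannot be replaced by the almost everywhere continuity assumed in [1]. Take one gain, $\mathcal U=[0,2]$ and $q(u)=\mathbf 1\{u>1\}$.

For any pair, the truncated error that the plan $y_k$ would produce at time $k+m$ satisfies (7). That error is incurred unless a packet arrives during $[k,k+m]$. Apply the martingale strong law along residue classes modulo $m$. Since $K$ is arbitrary, the average error is almost surely infinite on the event that receptions have frequency zero.

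A stationary policy of finite cost therefore has cycles of finite mean length. Replacing each power $u>1$ by $(1+u)/2$ changes no reception and strictly lowers the average power. So no deterministic stationary policy is optimal.

## 5 Structural Description: Convexity Interpretation

Equation (8) also yields an optimal pair that does not compute beliefs. For each $h$, let $c_h\in Y_h$ minimize $v(\cdot,h)$.

**Theorem 2.** Let Assumptions 1–3 and (2) hold. The following pair solves Problem 1:
$$\tilde x_k=\begin{cases}x_k,&\gamma_k=1,\\ A^{k-\tau}x_\tau+c_{h_\tau}(h_{\tau+1},\dots,h_k),&\gamma_k=0,\end{cases}$$
$$u_k=\hat u_{h_k}\big(v(y_k,h_k)\big),\qquad y_k=\sigma_{h_k}\cdots\sigma_{h_{\tau+1}}c_{h_\tau}-Je_k.$$
Until the first reception, $y_k=-Jx_k$ and the estimate after a failure is $0$.

*Proof.* By (8), $\mathbb E[\ell_k+V(y_{k+1},h_{k+1})\mid\mathcal F_k]=V(y_k,h_k)+\rho^*$. At the start of the first cycle, $V$ has finite mean by (11). At the start of a later cycle, it has conditional mean $b(h_\tau)$. The proof of (i) in Section 4.6 therefore applies with $V(y_k,h_k)$ in place of $Q(\theta_k,h_k)$. Since the expected costs are finite, an infinite entry of $c_h$ is output with probability zero, and the estimator may output $0$ instead. ∎

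Because $v(y,h)\ge\|y(\varnothing)\|^2$, the power satisfies $u_k\ge\hat u_{h_k}(\|y_k(\varnothing)\|^2)$. For finite $\mathcal U$, the success probability is thus maximal whenever $x_k$ lies outside a ball of fixed radius around the estimate that a failure would produce. In this sense saturation is now a conclusion.

We next give conditions under which the offsets are unique, and under which they vanish.

**Assumption 4.** $n\ge2$, and $p(h)>0$ for all $h$. Each $z_j$, $j\ge1$, has a density bounded by $D_j$, and $D=\sum_{j\ge1}D_j<\infty$.

Define
$$m_h=\frac n2\int_0^\infty t^{n/2-1}\big(\varphi_h'(t)-p(h)\big)\,dt,\qquad \eta=2\omega_nD\max_h\frac{m_h}{p(h)\sqrt{\det X_h}}.$$
These numbers are computed from the model without solving (8). Let $\mathcal H_h=\{y:\|y\|_h<\infty\}$, which is a Hilbert space under Assumption 4.

**Theorem 3.** Let Assumptions 1–4 and (2) hold, and suppose that
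$$\eta\le\frac1{n^2+2}. \tag{16}$$

(i) The function $v(\cdot,h)-(1-\frac1n)\|\cdot\|_h^2$ is convex on $\mathcal H_h$, and the minimizer $c_h$ is unique. Given the gains and receptions so far, the power in Theorem 2 has convex sublevel sets as a function of $e_k$.

(ii) Suppose also that $w_k$ and $-w_k$ have the same law. Then $c_h=0$. Thus the linear predictor and the rule
$$u_k=a_{h_k}(e_k),\qquad a_h(e)=\hat u_h\big(v(Je,h)\big),$$
are jointly optimal. Each $a_h$ is even, has convex sublevel sets, and is nondecreasing along rays from the origin.

The proof is in Section 5.2.

**Remark 2.** The condition $D<\infty$ holds if $\mu$ has a bounded density and $|\det A|>1$, since then one can take $D_j=D_1|\det A|^{1-j}$. It also holds if $r(A)>1$ and the density of $\mu$ is at most a multiple of a Gaussian density, with covariance $W'$ say. Indeed, for $j\ge2$ the density of $A^{j-1}w_1+w_j$ is then at most
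$$C\det\big(W'+A^{j-1}W'(A^{j-1})^\top\big)^{-1/2}\le C\,r(A)^{-j},$$
and adding independent terms preserves this bound. This covers finite Gaussian mixtures and bounded densities with bounded support.

**Corollary 1.** Under Assumptions 1–4 and (2), inequality (16) holds in each of the following cases.

(a) Either $n=2$ or $\mathcal U$ is finite, and $\alpha$ is sufficiently small.

(b) $\mathcal U=\{0,\bar u\}$, $\alpha$ is arbitrary but fixed, and the $p(h)$ are sufficiently close, from below, to values in $(0,1)$ at which $r(A)^2r(M)=1$.

*Proof.* (a) If $n=2$, then $m_h=\lim_{t\to\infty}(\varphi_h(t)-p(h)t)\le\alpha\bar u$. If $\mathcal U$ is finite, then $\varphi_h'(t)=p(h)$ for large $t$. In both cases $m_h$ is finite, and by scaling it is proportional to $\alpha^{n/2}$.

(b) Here $m_h=q_h(\alpha\bar u/q_h)^{n/2}$ with $q_h=1-p(h)$, which stays bounded. We have $X_h\succeq I$, so testing $X_h$ on a leading eigenvector of $A$ gives
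$$\det X_h\ge\sum_j(M^j\mathbf 1)(h)\,r(A)^{2j}.$$
The limiting matrix $M$ is irreducible and has a positive Perron vector, so this series diverges at the limit for every $h$. By monotone convergence, $\eta\to0$. ∎

**Example.** Take $A=\begin{pmatrix}1.2&1\\0&1.2\end{pmatrix}$, standard Gaussian noise, one gain, and any link satisfying Assumption 3 with $p=0.6$. Summing the series gives $\det X=0.136^{-2}+0.6\cdot0.136^{-4}>42.5^2$. Also $2\omega_2D\le(1-1.44^{-1})^{-1}<3.28$ and $m\le\alpha\bar u$. So Theorem 3(ii) applies to this Jordan block whenever $\alpha\bar u\le1.29$.

### 5.1 Technical Preliminaries

**Lemma 7.** Let $n\ge2$, and let $F:\mathbb R^n\to[0,\infty)$ be $C^2$ with $\nabla^2F\succeq2B$ for a fixed matrix $B\succ0$. For every Borel $f\ge0$,
$$\int f(F(z))\,dz\le\frac{\omega_n}{\sqrt{\det B}}\cdot\frac n2\int_0^\infty f(t)\,t^{n/2-1}dt.$$

*Proof.* After an affine change of variables, $B=I$ and $F$ is minimal at $0$. On a ray from $0$, the value $t$ of $F$ at distance $s$ satisfies $dt/ds\ge2s$ and $t\ge s^2$. Hence $s^{n-1}ds\le\frac12s^{n-2}dt\le\frac12t^{n/2-1}dt$. Integrate in polar coordinates. ∎

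**Lemma 8.** Let Assumption 4 hold. Let $1=R_0\le R_1\le\dots\le R_T$ be bounded, with $R_j$ a function of $w_1,\dots,w_j$. If $G_j\ge0$ and $\int G_j(z)\,dz\le a$ for each $j$, then
$$\sum_{j=1}^T\mathbb E\big[R_{j-1}G_j(z_j)\big]\le aD\,\mathbb ER_T.$$

*Proof.* Put $R_{-1}=0$, so that $R_{j-1}=\sum_{i=0}^{j-1}(R_i-R_{i-1})$. Given $w_1,\dots,w_i$, the vector $z_j$ is a translate of a copy of $z_{j-i}$. Hence
$$\mathbb E\big[(R_i-R_{i-1})G_j(z_j)\big]\le aD_{j-i}\,\mathbb E[R_i-R_{i-1}].$$
Sum over $j>i$ and then over $i$. ∎

### 5.2 Proof of Theorem 3

The concavity of $\varphi_h$ in (12) works against the convexity of $v$. We show that its total effect over a cycle is smaller than the convexity supplied by the losses that occur even at full power.

**Step 1: smooth approximation.** Fix $\varepsilon>0$ and a smooth probability density $\chi$ supported in $[0,1]$. Let $\psi_h(t)=\int\varphi_h(t+\varepsilon s)\chi(s)\,ds$. This function is smooth and concave, with bounded second derivative. By Lemma 2,
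$$\varphi_h\le\psi_h\le\varphi_h+\varepsilon,\qquad p(h)\le\psi_h'\le\varphi_h'\ \text{ a.e.},\qquad \psi_h'(\infty)=p(h).$$
Since $\psi_h'(t)-p(h)=\int_t^\infty|\psi_h''|$, Tonelli's theorem gives
$$\frac n2\int_0^\infty\big(\psi_h'(t)-p(h)\big)t^{n/2-1}dt\le m_h,\qquad \frac n2\int_0^\infty t|\psi_h''(t)|\,t^{n/2-1}dt\le\frac n2m_h. \tag{17}$$
Because $p>0$, the map $y\mapsto\sigma_{h'}y-Jw$ sends $\mathcal H_h$ into $\mathcal H_{h'}$. With $C$ from (11), define on these spaces
$$v^0(y,h)=\|y\|_h^2+C,\qquad v^{T+1}(y,h)=\|y(\varnothing)\|^2+\kappa(h)+\mathbb E_h\,\psi_{h_1}\big(v^T(\hat y_1,h_1)\big).$$
By (11), (12) and induction, $v^T\ge v\ge0$.

The definition of $\varphi_h$ gives $\varphi_h(t')\le\varphi_h(t)+(1-q(\hat u_h(t),h))(t'-t)$. Using this repeatedly, with $u_j=\hat u_{h_j}(v(\hat y_j,h_j))$, we obtain
$$0\le v^T(y,h)-v(y,h)\le\varepsilon T+2C\,\mathbb E_h\prod_{j=1}^T\big(1-q(u_j,h_j)\big).$$
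The last expectation is $\mathbb P(N>T)$ for the rule of Lemma 5 started from $(\hat y_1,h_1)$, where $V$ is finite by (11). It tends to zero. Taking $\varepsilon=T^{-2}$ in the construction of $v^T$, we get $v^T\to v$ pointwise on $\mathcal H_h$.

**Step 2: the induction claim.** Let $\partial_\delta$ denote the derivative in the direction $\delta\in\mathcal H_h$, and put $L=2/(1-\eta)$. We claim that, for every $\varepsilon$ and $T$, the function $v^T(\cdot,h)$ is $C^2$ on finite-dimensional subspaces and
$$2\big(1-\tfrac1n\big)\|\delta\|_h^2\le\partial_\delta^2v^T(y,h)\le L\|\delta\|_h^2. \tag{18}$$
Since $v^T\ge0$, the upper bound and Taylor's formula imply
$$\big(\partial_\delta v^T(y,h)\big)^2\le2L\,v^T(y,h)\,\|\delta\|_h^2. \tag{19}$$
The claim is clear for $T=0$. Assume it for all indices below $T$. On a finite-dimensional subspace, the first two derivatives of the integrand defining $v^T$ are then $O(1+\|w_1\|^2)$, locally uniformly in $y$. We may therefore differentiate twice under the expectation.

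Fix $y,\delta\in\mathcal H_h$. For $1\le j\le T$ put
$$v_j=v^{T-j}(\hat y_j,h_j),\qquad S_j=\prod_{i=1}^j\psi'_{h_i}(v_i),\qquad R_j=S_j/P_j.$$
Set $S_0=R_0=1$, and $R_j=R_T$ for $j>T$. The sequence $R_j$ is bounded and nondecreasing. Applying the chain rule $T$ times and expanding the terminal term $2S_T\|\delta^T\|_{h_T}^2$ gives $\partial_\delta^2v^T(y,h)=I_+-I_-$, where
$$I_+=2\,\mathbb E_h\sum_{j\ge0}R_jP_j\|\delta^j(\varnothing)\|^2,$$
$$I_-=\mathbb E_h\sum_{j=1}^TS_{j-1}\,|\psi_{h_j}''(v_j)|\,\big(\partial_{\delta^j}v^{T-j}(\hat y_j,h_j)\big)^2.$$

**Step 3: estimates along a fixed gain sequence.** Let $\bar{\mathbb E}$ denote expectation given all the gains. Under this conditioning, $v_j=F_j(z_j)$ with $F_j(z)=v^{T-j}(y^j-Jz,h_j)$. By the induction hypothesis, $\nabla^2F_j\succeq2(1-\frac1n)X_{h_j}$. Also $(1-\frac1n)^{-n/2}\le2$. Lemma 7 and (17) give
$$\int\frac{\psi_{h_j}'(F_j(z))-p(h_j)}{p(h_j)}\,dz\le\frac\eta D,\qquad \int\frac{F_j(z)\,|\psi_{h_j}''(F_j(z))|}{p(h_j)}\,dz\le\frac{n\eta}{2D}. \tag{20}$$
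Now $R_j-R_{j-1}=R_{j-1}\big(\psi_{h_j}'(v_j)-p(h_j)\big)/p(h_j)$. Lemma 8 and the first bound in (20) give $\bar{\mathbb E}R_T-1\le\eta\,\bar{\mathbb E}R_T$. Applying Lemma 8 again with the second bound, we conclude that
$$\bar{\mathbb E}R_T\le\frac1{1-\eta},\qquad \sum_{j=1}^T\bar{\mathbb E}B_j\le\frac{n\eta}{2(1-\eta)},\qquad\text{where } B_j=R_{j-1}\frac{v_j|\psi_{h_j}''(v_j)|}{p(h_j)}. \tag{21}$$

**Step 4: closing the induction.** Let $\Xi=\sum_{j\ge0}P_j\|\delta^j(\varnothing)\|^2$. It depends only on the gains, and $\mathbb E_h\Xi=\|\delta\|_h^2$. Since $1\le R_j\le R_T$, (21) gives
$$2\|\delta\|_h^2\le I_+\le L\|\delta\|_h^2.$$
By the Markov property, $P_j\|\delta^j\|_{h_j}^2\le\mathbb E_h[\Xi\mid h_{1:j},w_{1:j}]$. Moreover $B_j$ is a function of $(h_{1:j},w_{1:j})$. Using (19) and then (21),
$$I_-\le2L\sum_{j=1}^T\mathbb E_h\big[B_jP_j\|\delta^j\|_{h_j}^2\big]\le2L\,\mathbb E_h\Big[\Xi\sum_{j=1}^T\bar{\mathbb E}B_j\Big]\le\frac{2n\eta}{(1-\eta)^2}\|\delta\|_h^2.$$
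By (16), $n^2\eta\le1-2\eta\le(1-\eta)^2$. Hence $0\le I_-\le\frac2n\|\delta\|_h^2$, and (18) holds for $T$.

**Step 5: conclusion.** Convexity passes to pointwise limits, so $v(\cdot,h)-(1-\frac1n)\|\cdot\|_h^2$ is convex on $\mathcal H_h$. By (11), $v(\cdot,h)=\infty$ outside $\mathcal H_h$. The minimizer is therefore unique. The power in Theorem 2 is a nondecreasing function of a convex function of $e_k$, which proves (i).

If $\mu$ is symmetric, every $v^T(\cdot,h)$ is even by induction, and so is $v(\cdot,h)$. Its unique minimizer is then $0$, and $y_k=-Je_k$ in Theorem 2. An even function with convex sublevel sets is nondecreasing along rays from the origin. This proves (ii). ∎

## 6 Conclusion and Future Work

Under Assumptions 1–3, the joint power control and estimation problem has finite value exactly when $r(A)^2r(M)<1$. It then has an almost surely optimal deterministic stationary solution, with no restriction on the competing strategies. Under Assumption 4 and inequality (16), the value function is strongly convex in the estimator's plan, and the linear predictor is optimal for centrally symmetric noise. Inequality (16) is only a sufficient condition. Two further directions are to determine the exact range of convexity and to extend Theorem 1 to a continuum of gains, where our compactness argument does not apply as it stands.

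## Appendix A: Background Results

**Martingale strong law.** If the $\xi_k$ are uniformly bounded and $\xi_k$ is $\mathcal F_{k+1}$-measurable, then $T^{-1}\sum_{k\le T}(\xi_k-\mathbb E[\xi_k\mid\mathcal F_k])\to0$ almost surely. This follows from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma.

**Semicontinuity and selection** [15, Propositions 7.31 and 7.33]. Let $Y$ be compact and metrizable. If $f:Y\times\mathbb R^n\to[0,\infty]$ is l.s.c., then $(\theta,c)\mapsto\int f(c,e)\,\theta(de)$ is l.s.c., with the weak topology on $\theta$. If $S$ is metrizable and $F:S\times Y\to[0,\infty]$ is l.s.c., then $s\mapsto\min_cF(s,c)$ is l.s.c., and the minimum is attained by a Borel map from $S$ to $Y$.

## Appendix B: Proof of Lemma 2

By Assumption 3, $q(\cdot,h)$ is upper semicontinuous. For finite $t\ge0$ the objective is therefore l.s.c. in $u$, and it has a least minimizer $\hat u_h(t)$. For $t\le0$ the least minimizer is $0$, and $\varphi_h(t)=t$.

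Suppose that $0\le t<t'$ and $u'=\hat u_h(t')<u=\hat u_h(t)$. Since $u$ is the least minimizer at $t$, we have $(q(u,h)-q(u',h))\,t>\alpha(u-u')$. The same inequality then holds at $t'$, which contradicts the optimality of $u'$. So $\hat u_h$ is nondecreasing.

On $\mathbb R$, the function $\varphi_h$ is a minimum of affine functions with slopes in $[p(h),1]$ and nonnegative intercepts. This gives concavity, monotonicity, the Lipschitz bound and the lower bound. The choices $u=0$ and $u=\bar u$ give the upper bound.

Put $\hat u_h(\infty)=\lim_{t\to\infty}\hat u_h(t)$. If $p(h)>0$, then $\varphi_h(t)\to\infty=\varphi_h(\infty)$, and every power is a minimizer at $\infty$. If $p(h)=0$, then $(1-q(\hat u_h(t),h))\,t\le\alpha\bar u$ for all $t\ge0$, so $q(\hat u_h(\infty),h)=1$. In that case
$$\varphi_h(\infty)\le\alpha\hat u_h(\infty)\le\lim_{t\to\infty}\varphi_h(t)\le\varphi_h(\infty).$$
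This proves attainment and continuity at $\infty$. The properties of $\Phi_h$ follow from its two defining expressions. ∎
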